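# A SHORT PROOF OF CONVERGENCE OF THE PATH AND ITS DISCRETIZATION FOR LIPSCHITZ PSEUDOCONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $T$ is a Lipschitz pseudocontractive self-map of a closed convex set $C$ in a real Hilbert space, and that $T$ has a fixed point. Dong, Yao, Chen and Liou showed that the path $x_t=(1-\beta)P_C[(1-t)x_t]+\beta Tx_t$ converges strongly, as $t\to0^+$, to the fixed point of least norm. They obtained the same limit for $x_{n+1}=(1-\beta_n)P_C[(1-\alpha_n)x_n]+\beta_nTx_n$, under conditions on the parameters and the hypothesis $\|x_{n+1}-x_n\|/\beta_n\to0$. We derive both theorems, with unchanged hypotheses, from one elementary lemma about a single step of the iteration. The proof uses neither weak compactness nor demiclosedness. The only results quoted are the nonexpansiveness of $P_C$ and Banach's contraction principle.

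*2020 Mathematics Subject Classification.* 47H05, 47H10, 47J25.

*Key words and phrases.* Pseudocontraction, minimum-norm fixed point, approximate fixed point sequence, Tikhonov regularization.

## 1. INTRODUCTION

Fixed points of a pseudocontraction $T$ are zeros of the monotone operator $I-T$. Mann's iteration need not find them, even when $T$ is Lipschitz [4]. A vanishing pull toward the origin can restore convergence and select the fixed point of least norm, as in the work of Yao, Colao, Marino and Xu [11]. If the domain $C$ does not contain the origin, this pull may lead out of $C$.

Dong, Yao, Chen and Liou [7] handled this difficulty with the projected mappings
$$S_{\alpha,\beta}x=(1-\beta)P_C[(1-\alpha)x]+\beta Tx,\qquad \alpha,\beta\in(0,1).\tag{1.1}$$
They proved convergence theorems for the path $x_t=S_{t,\beta}x_t$ and for the sequence $x_{n+1}=S_{\alpha_n,\beta_n}x_n$. The same path had been treated by Zegeye, Shahzad and Alghamdi [13], for continuous pseudocontractions. The argument of [7] rests on Deimling's existence theorem [6], convexity of the fixed point set, demiclosedness of $I-T$, weak compactness and a lemma of Xu [10]. For the sequence it also needs three separate calculations: an induction for boundedness, a double-limit comparison with the path, and a final recursion.

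The aim of this note is to replace that argument by a short, self-contained one. We estimate $\|S_{\alpha,\beta}x-p\|^2$ once, allowing $p$ to be *any* point of $C$. On the path, we let $p$ run through a sequence of approximate fixed points. The resulting inequality (3.3) shows both that the path is Cauchy and that no such sequence has asymptotically smaller norm than the limit of the path. On the explicit sequence, the same estimate gives one recursion, (3.6), which yields both boundedness and convergence.

Several ingredients have precedents. Expanding the squared distance along a regularized iteration goes back at least to Bruck [2]. Chen [3] treats monotone Lipschitz operators on the whole space. He absorbs the quadratic error into the regularization, as we do, and the proof of his Lemma 2 contains the classical analogue of (3.2) for exact solutions $p$. The closest model for our treatment of the sequence is the analysis of Tikhonov flows by Cominetti, Peypouquet and Sorin [5] and by Boţ and Nguyen [1, Lemma 2.2 and Proposition 2.3]. There one differential inequality gives boundedness and, through weak cluster points, convergence. Halpern [9] gave an elementary Cauchy argument for the unprojected path of a nonexpansive map, and the use of approximate fixed points to avoid weak compactness is familiar in proof mining [8]. Our contribution is the estimate (2.2) for the projected mapping (1.1) and its use, through (3.3), to prove both theorems together.

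## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The mapping $T:C\to C$ is an $L$-Lipschitz pseudocontraction, meaning that
$$\|Tx-Ty\|\le L\|x-y\|,\qquad \langle Tx-Ty,x-y\rangle\le\|x-y\|^2\qquad(x,y\in C).$$
Our notation is as follows.

- $A=I-T$. This operator is $(1+L)$-Lipschitz and satisfies $\langle Ax-Ay,x-y\rangle\ge0$. Its zero set is the fixed point set $\operatorname{Fix}(T)$.
- $P_C$ is the metric projection onto $C$. It is nonexpansive and fixes each point of $C$.
- An *approximate fixed point sequence* is a bounded sequence $\{u_n\}\subset C$ with $\|Au_n\|\to0$.

All convergence in $H$ is in norm.

**Lemma 2.1.** *Let $x,p\in C$ and $\alpha,\beta\in(0,1)$. Put $x^+=S_{\alpha,\beta}x$ and $\gamma=(1-\beta)\alpha$. Then*
$$\|x^+-x+\beta Ax\|\le\gamma\|x\|\tag{2.1}$$
*and*
$$\begin{aligned}\|x^+-p\|^2\le{}&(1-\gamma)\|x-p\|^2+\gamma\big(\|p\|^2-(1-\alpha)\|x\|^2\big)\\&+\|x^+-x\|^2-2\beta\langle Ap,x-p\rangle.\end{aligned}\tag{2.2}$$

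*Proof.* With $y=P_C[(1-\alpha)x]$ we have $x^+-x=(1-\beta)(y-x)-\beta Ax$. Since $\|y-x\|\le\alpha\|x\|$, this gives (2.1). It also gives
$$\|x^+-p\|^2=\|x-p\|^2+\|x^+-x\|^2+2(1-\beta)\langle y-x,x-p\rangle-2\beta\langle Ax,x-p\rangle.$$
For the first inner product, nonexpansiveness of $P_C$ yields
$$\begin{aligned}2\langle y-x,x-p\rangle&\le\|y-p\|^2-\|x-p\|^2\\&\le\|(1-\alpha)x-p\|^2-\|x-p\|^2\\&=\alpha\big(\|p\|^2-(1-\alpha)\|x\|^2-\|x-p\|^2\big).\end{aligned}$$
For the second, monotonicity yields $\langle Ax,x-p\rangle\ge\langle Ap,x-p\rangle$. Substituting these bounds proves (2.2). $\square$

## 3. MAIN RESULTS

Theorems 3.3 and 3.5 below contain the theorems of [7] with the same numbers. We begin with the path.

**Algorithm 3.1.** *Fix $\beta\in(0,1)$. For $t\in(0,1)$, let $x_t\in C$ solve*
$$x_t=(1-\beta)P_C[(1-t)x_t]+\beta Tx_t.\tag{3.1}$$

**Remark 3.2.** Equation (3.1) has exactly one solution, by the following averaging argument of Zarantonello [12]. Put $\gamma=(1-\beta)t$ and $K=L+2$. The mapping
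$$Gx=x-S_{t,\beta}x=(1-\beta)\big(x-P_C[(1-t)x]\big)+\beta Ax$$
is $K$-Lipschitz. Since $x\mapsto P_C[(1-t)x]$ is $(1-t)$-Lipschitz and $A$ is monotone, we have $\langle Gx-Gy,x-y\rangle\ge\gamma\|x-y\|^2$. For $\lambda=\gamma/K^2\in(0,1)$, the mapping $V=I-\lambda G=(1-\lambda)I+\lambda S_{t,\beta}$ sends $C$ into $C$, and
$$\|Vx-Vy\|^2\le(1-2\lambda\gamma+\lambda^2K^2)\|x-y\|^2=(1-\gamma^2/K^2)\|x-y\|^2.$$
By Banach's principle $V$ has a unique fixed point, and the fixed points of $V$ are precisely the solutions of (3.1).

**Theorem 3.3.** *Suppose that the Lipschitz pseudocontraction $T:C\to C$ has a fixed point. Then it has a unique fixed point $x^*$ of minimum norm, and the path (3.1) satisfies $x_t\to x^*$ as $t\to0^+$. Moreover, every approximate fixed point sequence $\{u_n\}$ satisfies $\liminf_{n\to\infty}\|u_n\|\ge\|x^*\|$.*

*Proof.* Apply Lemma 2.1 with $\alpha=t$ and $x^+=x=x_t$. It gives $\beta\|Ax_t\|\le t\|x_t\|$ and
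$$\|x_t-p\|^2+(1-t)\|x_t\|^2\le\|p\|^2-\frac{2\beta}{(1-\beta)t}\langle Ap,x_t-p\rangle,\qquad p\in C.\tag{3.2}$$
For $p\in\operatorname{Fix}(T)$ we obtain $\|x_t-p\|\le\|p\|$. So the path is bounded, and $Ax_t\to0$ as $t\to0^+$.

Let $\{u_n\}$ be any approximate fixed point sequence, and fix $s,t\in(0,1)$. Add the inequalities (3.2) for $s$ and for $t$, both with $p=u_n$. The two inner products tend to zero as $n\to\infty$. Since $\frac12\|x_s-x_t\|^2\le\|x_s-u_n\|^2+\|x_t-u_n\|^2$, we get
$$\tfrac12\|x_s-x_t\|^2+(1-s)\|x_s\|^2+(1-t)\|x_t\|^2\le2\liminf_{n\to\infty}\|u_n\|^2.\tag{3.3}$$

Put $r=\liminf_{t\to0^+}\|x_t\|$, and choose $t_n\to0^+$ with $\|x_{t_n}\|\to r$. We may take $u_n=x_{t_n}$ in (3.3), so
$$\limsup_{s,t\to0^+}\tfrac12\|x_s-x_t\|^2\le2r^2-r^2-r^2=0.$$
Thus $x_t$ converges to some $x^*\in C$, and $Ax^*=0$ by continuity. Letting $t\to0^+$ in (3.2), with $p\in\operatorname{Fix}(T)$, gives
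$$\|x^*-p\|^2+\|x^*\|^2\le\|p\|^2.$$
Hence every other fixed point has strictly larger norm than $x^*$. Letting $s,t\to0^+$ in (3.3), with $\{u_n\}$ arbitrary, proves the last assertion. $\square$

We turn to the discretization.

**Algorithm 3.4.** *Given $x_0\in C$ and sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, set*
$$x_{n+1}=(1-\beta_n)P_C[(1-\alpha_n)x_n]+\beta_nTx_n,\qquad n\ge0.\tag{3.4}$$

**Theorem 3.5.** *Suppose that the $L$-Lipschitz pseudocontraction $T:C\to C$ has a fixed point, and that*
$$\alpha_n\to0,\qquad \alpha_n/\beta_n\to0,\qquad \beta_n^2/\alpha_n\to0.$$
*Then the iterates (3.4) have the following properties:*

(i) *$\{x_n\}$ is bounded;*

(ii) *$\|x_{n+1}-x_n\|\to0$;*

(iii) *if also $\sum_n\alpha_n=\infty$ and $\|x_{n+1}-x_n\|/\beta_n\to0$, then $x_n$ converges in norm to the minimum-norm fixed point $x^*$.*

*Proof.* Put $a_n=\|x_n-x^*\|^2$ and $\gamma_n=(1-\beta_n)\alpha_n$. From (2.1) and $\|Ax_n\|\le(1+L)\|x_n-x^*\|$ we have
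$$\|x_{n+1}-x_n\|^2\le2\gamma_n^2\|x_n\|^2+2(1+L)^2\beta_n^2a_n.\tag{3.5}$$
Since $\beta_n^2\le\beta_n^2/\alpha_n\to0$, both $\beta_n$ and $\beta_n^2/\gamma_n$ tend to zero. Choose $m$ such that $3\alpha_n\le1$ and $4(1+L)^2\beta_n^2\le\gamma_n$ for all $n\ge m$. Insert (3.5) into (2.2) with $p=x^*$, and use $\gamma_n\le\alpha_n$. This gives
$$a_{n+1}\le\Big(1-\frac{\gamma_n}{2}\Big)a_n+\gamma_n\Big[\|x^*\|^2-(1-3\alpha_n)\|x_n\|^2\Big],\qquad n\ge m.\tag{3.6}$$
The bracket is at most $\|x^*\|^2$, so $a_{n+1}\le\max\{a_n,2\|x^*\|^2\}$ for $n\ge m$. This proves (i), and (ii) then follows from (3.5).

Under the hypotheses of (iii), inequality (2.1) gives
$$\|Ax_n\|\le\frac{\|x_{n+1}-x_n\|}{\beta_n}+\frac{\alpha_n}{\beta_n}\|x_n\|\to0.$$
So $\{x_n\}$ is an approximate fixed point sequence, and $\liminf_n\|x_n\|\ge\|x^*\|$ by Theorem 3.3. Given $\varepsilon>0$, the bracket in (3.6) is therefore at most $\varepsilon/2$ from some index $N\ge m$ on. For $n\ge N$ we then have $a_{n+1}-\varepsilon\le(1-\gamma_n/2)(a_n-\varepsilon)$, and hence
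$$a_n-\varepsilon\le a_N\prod_{k=N}^{n-1}\Big(1-\frac{\gamma_k}{2}\Big)\le a_N\exp\Big(-\frac12\sum_{k=N}^{n-1}\gamma_k\Big).$$
The right side tends to zero, because $\sum_k\alpha_k=\infty$ and $\beta_k\to0$. Thus $\limsup_n a_n\le\varepsilon$ for every $\varepsilon>0$, which proves (iii). $\square$

**Remark 3.6.** The closing product estimate is the standard one behind Xu's lemma [10]. The hypothesis on the increments in (iii), which comes from [7], is also necessary for the conclusion. Indeed, if $x_n\to x^*$ and $\alpha_n/\beta_n\to0$, then (2.1) gives
$$\frac{\|x_{n+1}-x_n\|}{\beta_n}\le\|Ax_n\|+\frac{\alpha_n}{\beta_n}\|x_n\|\to0.$$
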